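# The Measurement–Distortion Function of Compressed Sensing with Prior Information, at High Undersampling and High Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a signal $x\in\mathbb R^n$ can be reconstructed from $m$ nonadaptive linear measurements and a similar signal $w$, when both the matrix and the decoder may be chosen freely. We find the optimal worst-case squared error, with its leading constant. The regime is $n/m\to\infty$ and $\log(n/m)=o(m)$, with a failure probability $\delta$ satisfying $m/\log(n/m)\ll\log(1/\delta)\ll m$.

If the squared $k$-term approximation errors of $x-w$ are bounded by $b_k$ for $k\le K=o(m)$, the optimum is $(1+o(1))\min_k b_k(n/m)^{(2+o(1))k/m}$. A Gaussian matrix attains it. We deduce exact constants for $\ell_p$ balls, $0<p<2$, and for sublevel sets of the $\ell_1$-$\ell_1$ objective. For the latter, suppose $w$ has $q$ nonzero entries, none too small, with $\limsup q/m<1$, and the bad components have total size at most $\rho$. The optimum is then $(1+o(1))\rho^2\log(n/m)/(2(m-q))$, whether the sensor knows $w$ or only $q$. With Gaussian matrices, $\ell_1$-$\ell_1$ minimization can be four times worse. For another kind of prior information, a sensor that ignores it loses an arbitrarily large factor. Our decoder uses exhaustive search.

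*Index Terms:* Compressed sensing, prior information, Wyner–Ziv coding, minimax distortion, $\ell_1$-$\ell_1$ minimization.

## I. Introduction

Compressed sensing (CS) reconstructs $x\in\mathbb R^n$ from $m<n$ measurements $y=Ax$. Often a similar signal $w$, such as an earlier frame or scan, is also available. Mota, Deligiannis, and Rodrigues [1] analyzed two convex ways of using it. The better one is $\ell_1$-$\ell_1$ minimization, which for their recommended weighting reads

$$\text{minimize }\ \|x\|_1+\|x-w\|_1\quad\text{subject to }\ Ax=y. \tag{1}$$

For Gaussian $A$ and exactly sparse signals, their bound on $m$ is governed by the *bad components*, those for which $x_i$ lies outside the interval between $0$ and $w_i$.

They also observed that the problem resembles source coding with side information at the decoder [2], [3], with $m$ in the role of the rate. The analogy raises three questions that concern all matrices and all decoders:

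- What is the smallest distortion attainable with $m$ measurements and prior information of a given quality?
- Does it help if the sensor also knows the prior information?
- How far is (1) from optimal?

We answer them in an asymptotic regime.

### A. Overview of the Approach and Main Results

The prior information may single out a set $Q$ of $q$ coordinates on which $x$ is essentially unknown, such as the support of $w$. Put $M:=m-q$ and $\ell:=\log(n/m)$. Logarithms are natural, and $a\ll b$ means $a/b\to0$. We consider sequences of problems with

$$n/m\to\infty,\qquad \ell=o(m),\qquad \limsup q/m<1. \tag{2}$$

The matrix may be random. For each signal, the target distortion may be exceeded with probability at most $\delta$, where

$$m/\ell\ \ll\ \log(1/\delta)\ \ll\ m. \tag{3}$$

For example, $\delta=\exp(-m/\sqrt\ell)$ qualifies. Our sharp lower bounds use only the left half of (3), so they also cover deterministic guarantees. Our upper bounds use only the right half.

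*1) Overview of Results:* Let $\sigma_k(z)$ be the $\ell_2$ distance from $z$ to the $k$-sparse vectors. Take $q=0$ for simplicity. Under (2) and (3), a Gaussian matrix and a single decoder achieve

$$\|\hat x-x\|_2\le(1+o(1))\min_{k\le K}\ \sigma_k(x-w)\,(n/m)^{(1+o(1))k/m}$$

for any prescribed $K=o(m)$. Conversely, whatever bounds are imposed on $\sigma_0(x-w),\dots,\sigma_K(x-w)$, no matrix and no decoder can improve on the resulting guarantee (Theorem 7). This holds even if they are designed for those bounds.

*2) A Representative Result:* Write $[0,w_i]$ for the interval between $0$ and $w_i$, and define

$$\mathcal X(w,\rho):=\Big\{x:\ \sum_i\operatorname{dist}(x_i,[0,w_i])\le\rho\Big\}. \tag{4}$$

Only bad components contribute to the sum. The sets (4) are exactly the sublevel sets of the objective of (1).

**Theorem 1** (Sublevel sets of the $\ell_1$-$\ell_1$ objective). *Let $w$ have $q$ nonzero entries. Assume (2), (3), and $\min_{w_i\ne0}|w_i|\gg\rho\sqrt\ell/m$. The smallest worst-case squared error on $\mathcal X(w,\rho)$, over all random matrices and all decoders, is*

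$$(1+o(1))\,\frac{\rho^2\log(n/m)}{2(m-q)}. \tag{5}$$

*The lower bound allows the matrix to depend on $w$. The upper bound is attained by a matrix whose law depends on $w$ only through $q$.*

With a Gaussian matrix and large enough entries of $w$, the worst-case squared error of (1) is asymptotically at least four times (5). This is Proposition 9.

*3) An Example:* Suppose we want $\|\hat x-x\|_2\le C\sigma_k(x-w)$ for a fixed $C>1$. Let $k\to\infty$, $n/k\to\infty$, and $k\ll\log(1/\delta)\ll k\log(n/k)$. Theorems 5 and 7 show that the least sufficient number of measurements is
$$(1+o(1))\,k\log(n/k)/\log C .$$
For $C=2$, this is one measurement for each bit needed to describe the support.

### B. Outline

Section II reviews related work. Section III collects the tools and describes the hardest signals. Section IV states the results, and Section V proves them.

## II. Related Work

The *order* of the optimal error on $\ell_p$ balls is classical. It comes from the theory of Gelfand widths [4]–[6] and underlies the first results in CS [7], [8]. Donoho, Johnstone, Maleki, and Montanari [9] found the exact constant for one scheme, namely $\ell_1$-penalized least squares with Gaussian matrices. For $0<p\le1$ and high undersampling, their formula is $\rho^2(2\ell/m)^{2/p-1}$. To our knowledge, the constant for the best scheme was not known, even without prior information. Under (2) and (3), we find that it is smaller by the factor $(p/2)^{2/p}$.

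Lower bounds valid for all randomized matrices were proved, up to constants, by Do Ba, Indyk, Price, and Woodruff [10] and by Price and Woodruff [11]. Small failure probabilities were studied in [12]. We take from [10], [11] the idea of stacking signals of geometrically decreasing size and decoding them in turn. To make this lossless, we use an infinite self-similar stack and run the decoder on rescaled subcollections of it.

Sharp results for optimal decoders mostly concern Gaussian matrices [13]–[15], and so does the gap between convex and optimal decoding in [16]. In particular, the threshold of [15] for sparse signals in noise is consistent with our factor $(n/m)^{k/m}$. For i.i.d. sources, Wu and Verdú [17] found the thresholds of exact and stable recovery over all linear encoders. Prior information in the form of a known support or of weights was treated in [18], [19].

Several ingredients are borrowed. Our critical signal has the exponential power allocation of sparse superposition codes [20]. Lemma 11 is an elementary case of the relation between projection entropy and dimension for self-similar measures [21]. The decoder uses a multiplicatively penalized residual, as in model selection with unknown variance [22]. The sensor for Theorem 1 hashes coordinates into buckets, as in [23].

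## III. The Geometry of the Hardest Signals

### A. Known Results and Tools

A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries. The Gaussian width of a set $V$ of unit vectors is $\operatorname{gw}(V):=\mathbb E\sup_{v\in V}g^\top v$, where $g\sim\mathcal N(0,I)$. We write $x_T$ for the restriction of $x$ to $T$, padded with zeros when needed, and $A_T$ for the corresponding columns of $A$.

**Proposition 2** (Gaussian matrices). *Let $G$ be an $m\times n$ Gaussian matrix, $V$ a finite set of unit vectors, and $t>0$. Each of the following has probability at least $1-e^{-t^2/2}$:*

- *(a) $\min_{v\in V}\|Gv\|_2\ge\sqrt{m-1}-\operatorname{gw}(V)-t$;*
- *(b) $\min_{\|u\|_2=1}\max_{v\in V}u^\top Gv\ge\operatorname{gw}(V)-\sqrt m-t$;*
- *(c) $s_{\max}(G)\le\sqrt m+\sqrt n+t$;*
- *(d) $s_{\min}(G)\ge\sqrt m-\sqrt n-t$, if $m\ge n$.*

*If $m\le n$, then for absolute constants $c_0,C_0>0$, with probability at least $1-2e^{-c_0m}$:*

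- *(e) $\|v\|_2\le C_0\sqrt{\log(en/m)/m}\,\|v\|_1$ for all $v\in\operatorname{null}(G)$.*

Parts (a) and (b) are Gordon's inequality [24] combined with Gaussian concentration; see [25, Prop. 3.3]. Parts (c) and (d) are in [26]. Part (e) is the Gaussian form of [4], [5]; see [27, Chs. 9–10].

### B. Bad Components and Geometric Decay

For scalars, $|x|+|x-w|=|w|+2\operatorname{dist}(x,[0,w])$. The set (4) is therefore a sublevel set of the objective of (1). It is a $q$-dimensional box thickened by an $\ell_1$ ball.

The following heuristic motivates our next definition; it is not used in the proofs. A large box uses up $q$ measurements and leaves $M$. Locating one further large entry takes about $\ell$ nats. If subtracting that entry divides the norm of the residual by $\lambda$, the measurements can supply about $M\log\lambda$ nats about it. The two amounts balance when each entry divides the residual by $e^{\ell/M}$.

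**Definition 3** (Geometric class). For $E,\gamma,R>0$, let $\mathcal G(E,\gamma,R)$ consist of all $x\ge0$ such that
$$x_Q\in[0,R]^Q,\qquad \sigma_k(x_{Q^c})^2\le Ee^{-\gamma k}\quad\text{for all }k\ge0 .$$

The critical decay rate is thus $\gamma=2\ell/M$.

## IV. Main Results

### A. Definitions

**Definition 4** (Schemes and distortion). A *scheme* is a random pair $(A,\Delta)$, with $A\in\mathbb R^{m\times n}$ and $\Delta:\mathbb R^m\to\mathbb R^n$ measurable, drawn independently of the signal. It *attains* $D$ on $\mathcal X$ if
$$\mathbb P\big(\|\Delta(Ax)-x\|_2^2>D\big)\le\delta\qquad\text{for every }x\in\mathcal X.$$
The infimum of the attainable values is $D^\star(\mathcal X)$.

The prior information is encoded in $\mathcal X$, so $D^\star$ allows an *informed* sensor. A family of schemes is *blind* if all its members use the same random matrix and only the decoder depends on the prior information. The word "eventually" refers to the sequence of problems.

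### B. A Decoder and a Converse

Let $\mathcal T$ be a nonempty family of subsets of $[n]:=\{1,\dots,n\}$, each of size at most $K$. Let $L(T)$ be code lengths with $\sum_{T\in\mathcal T}e^{-L(T)}\le1$. Fix $\epsilon\in(0,1)$. Split the rows of $A$ into $A'$ and $A''$, where $A''$ has $\lceil\epsilon m/3\rceil$ rows and $A'$ has the other $m'$. Split $y$ accordingly. The decoder selects

$$\hat T\in\arg\min_{T\in\mathcal T}\ \operatorname{dist}\big(y',\operatorname{range}A'_T\big)\,e^{L(T)/(m'-K)}. \tag{6}$$

It returns the least-squares fit $\hat x$ to $y''$ among the vectors supported on $\hat T$.

**Theorem 5** (Achievability). *Let $A$ be Gaussian, $1\le K=o(m)$, and $\log(1/\delta)=o(m)$. Eventually, for every $x$, with probability at least $1-\delta$,*
$$\|\hat x-x\|_2\le(1+\epsilon)\min_{T\in\mathcal T}\|x_{T^c}\|_2\,e^{(1+\epsilon)L(T)/m}.$$

The next theorem says that just below the critical decay rate, every reliable scheme leaves almost the whole energy $E$ unrecovered.

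**Theorem 6** (Converse). *Assume (2).*

1. *Fix $\epsilon\in(0,1/2)$ and let $\gamma=2(1-\epsilon)\ell/M$. If $\log(1/\delta)\gg m/\ell$ and $R^2\gg E/m$, then eventually $D^\star(\mathcal G(E,\gamma,R))\ge(1-2\epsilon)E$.*
2. *If only $\delta\le1/2$, and $\gamma=\ell/(50m)$, then eventually $D^\star(\mathcal G(E,\gamma,R))\ge E/4$.*

By part 2, relaxing the reliability requirement can improve the formulas below by at most constant factors in the distortion and in the number of measurements.

### C. The Measurement–Distortion Function

Let $b_0,\dots,b_K\in(0,\infty]$, not all infinite. Define
$$\mathcal X_b:=\big\{x:\ \sigma_k\big((x-w)_{Q^c}\big)^2\le b_k\ \text{ for }0\le k\le K\big\},\qquad \mathcal D_a:=\min_{k\le K}\,b_k\Big(\frac nm\Big)^{2ak/M}.$$

**Theorem 7** (Arbitrary quality profiles). *Assume (2), (3), and $K=o(m)$. For each fixed $\epsilon\in(0,1)$, eventually*
$$(1-\epsilon)\,\mathcal D_{1-\epsilon}\ \le\ D^\star(\mathcal X_b)\ \le\ (1+\epsilon)\,\mathcal D_{1+\epsilon}.$$
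*If $q=o(m)$, the upper bound is attained by a Gaussian matrix and a decoder that does not depend on the $b_k$.*

Prior information may also say how far each coordinate can be trusted. Number $Q^c$ as $1,\dots,n-q$, take radii $\rho_1\ge\rho_2\ge\dots>0$, and fix $0<p<2$. Define
$$\mathcal X_p:=\Big\{x:\sum_{i\in Q^c}\frac{|x_i-w_i|^p}{\rho_i^p}\le1\Big\},\qquad \Gamma:=\max_{j>m}\ \rho_j^2\Big(\log\frac jm\Big)^{2/p-1}.$$
Let $j_*$ attain the maximum, and put $\ell_*:=\log(j_*/m)$.

**Theorem 8** (Weighted $\ell_p$ balls). *Assume $\limsup q/m<1$, $\rho_1^2=o(\Gamma)$, $\ell_*=o(m)$, and $m/\ell_*\ll\log(1/\delta)\ll m$. Then*
$$D^\star(\mathcal X_p)=(1+o(1))\Big(\frac p2\Big)^{2/p}\max_{j>m}\ \rho_j^2\Big(\frac{2\log(j/m)}{m-q}\Big)^{2/p-1}.$$
*If $q=o(m)$, a Gaussian matrix attains this value.*

For equal radii, the hypotheses reduce to (2) and (3).

### D. $\ell_1$-$\ell_1$ Minimization

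**Proposition 9** (A factor of four). *Assume (2), fix $\epsilon\in(0,1)$, and let $A$ be Gaussian. Suppose the $q$ nonzero entries of $w$ are large enough, depending on $n,m,\rho$. Then there is $x\in\mathcal X(w,\rho)$ for which, with probability tending to one, every solution $\hat x$ of (1) satisfies*
$$\|\hat x-x\|_2^2\ge(1-\epsilon)\,2\rho^2\ell/M .$$

### E. When the Sensor Needs the Prior Information

In Theorem 1, and in Theorems 7 and 8 with $q=o(m)$, a blind sensor loses nothing. This fails if the prior information separates sparse errors from dense ones. For $\Lambda\subseteq[n]$ and a fixed $\zeta>0$, let
$$\mathcal Y(\Lambda):=\big\{x:\ \sigma_k\big((x-w)_\Lambda\big)^2\le\zeta,\ \ \|(x-w)_{\Lambda^c}\|_2^2\le1\big\}.$$

**Theorem 10** (Rate loss). *Assume (2), (3), $q=0$, and $2k\ell/m\to\vartheta\in(0,\infty)$. Informed schemes attain $1+\zeta e^\vartheta+o(1)$ on every $\mathcal Y(\Lambda)$. If a blind family attains $D$ on every $\mathcal Y(\Lambda)$, then $D\ge e^\vartheta-o(1)$.*

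For distortion near $2$ and $\zeta<1/2$, the informed sensor can take $\vartheta=\log(1/\zeta)$, while the blind one is limited to $\vartheta\approx\log2$. The ratio of their numbers of measurements is thus unbounded as $\zeta\to0$.

## V. Proof of Main Results

### A. Auxiliary Results

The first lemma bounds the information that any $m$ noiseless measurements carry about one scale of a self-similar signal.

**Lemma 11.** *Let $0<c<1$, let $\xi$ take finitely many values, and let $v=\phi(\xi)+cv'$ be a bounded random vector. Suppose $v'$ has the law of $v$ and is independent of $\xi$. Then every matrix $A$ with $m$ rows satisfies $I(\xi;Av)\le m\log(1/c)$.*

*Proof:* Put $Y=Av$, and let $Z\sim\mathcal N(0,I_m)$ be independent. For $s>0$,
$$\begin{aligned}I(\xi;Y+sZ)&=h(Y+sZ)-h(cY+sZ)\\&=m\log(1/c)+h(Y+sZ)-h(Y+(s/c)Z).\end{aligned}$$
Adding independent Gaussian noise does not decrease differential entropy, so this is at most $m\log(1/c)$. Let $s\to0$ and use the lower semicontinuity of mutual information. ∎

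**Lemma 12.** *Let $f,g\ge0$ be nonincreasing and integrable on $[0,\infty)$, with $\int_t^\infty g\le\int_t^\infty f$ for all $t$. Then $\int g^\alpha\le\int f^\alpha$ for $0<\alpha<1$.*

*Proof:* For $s>0$ we have $\int\min(f,s)=\min_{t\ge0}\big(st+\int_t^\infty f\big)$, and likewise for $g$. Hence $\int\min(g,s)\le\int\min(f,s)$. Now integrate, using $a^\alpha=\alpha(1-\alpha)\int_0^\infty\min(a,s)s^{\alpha-2}ds$. ∎

**Lemma 13.** *For any $x$, the set $V=\{x_{T^c}/\|x_{T^c}\|_2:\ |T|\le K,\ x_{T^c}\ne0\}$ has $\operatorname{gw}(V)\le2\sqrt K+1$.*

*Proof:* Let $S$ index the $K$ largest entries of $x$ in absolute value. For $|T|\le K$ we have $\|x_{T^c}\|_2\ge\|x_{S^c}\|_2$ and $x_{T^c}=x_{S\setminus T}+x_{S^c}-x_{T\setminus S}$. By Cauchy–Schwarz,
$$\frac{g^\top x_{T^c}}{\|x_{T^c}\|_2}\le\|g_S\|_2+\frac{|g^\top x_{S^c}|+\sqrt K\big(\sum_{i\notin S}g_i^2x_i^2\big)^{1/2}}{\|x_{S^c}\|_2},$$
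where the fraction is omitted if $x_{S^c}=0$. The right side does not depend on $T$, and its mean is at most $2\sqrt K+1$. ∎

### B. Proof of Theorem 5

Put $\lambda=\log(5/\delta)=o(m)$ and $r(T)=\operatorname{dist}(y',\operatorname{range}A'_T)$. We use five events, each failing with probability at most $e^{-\lambda}$.

First, let $T_*$ minimize the bound in the theorem. By Gaussian concentration,
$$r(T_*)\le\|A'x_{T_*^c}\|_2\le(1+o(1))\sqrt{m'}\,\|x_{T_*^c}\|_2. \tag{7}$$

Second, Lemma 13 and Proposition 2(a) give
$$\|A'x_{T^c}\|_2\ge(1-o(1))\sqrt{m'}\,\|x_{T^c}\|_2\qquad\text{for all }T\in\mathcal T. \tag{8}$$

Third, fix $T$ with $x_{T^c}\ne0$. The Gaussian vector $A'x_{T^c}$ is independent of $A'_T$. So $r(T)^2/\|A'x_{T^c}\|_2^2$ stochastically dominates $X/(X+X')$, where $X\sim\chi^2_a$ and $X'\sim\chi^2_K$ are independent and $a=m'-K$. For $0<b<1$, Chernoff's bound with $2t=a/(m'b)$ gives
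$$\mathbb P\big(bX'\ge(1-b)X\big)\le(1-2tb)^{-K/2}\big(1+2t(1-b)\big)^{-a/2}\le(em'/K)^{K/2}\,b^{a/2}.$$
Here we used $1+2t(1-b)\ge2t$ and $(m'/a)^a\le e^K$. Choose $b$ so that the right side equals $e^{-L(T)-\lambda}$, and sum over $T$. Since $K\log(em'/K)=o(m)$, we obtain
$$r(T)\,e^{L(T)/a}\ge(1-o(1))\|A'x_{T^c}\|_2\qquad\text{for all }T\in\mathcal T. \tag{9}$$

Combining (6)–(9) yields
$$\|x_{\hat T^c}\|_2\le(1+o(1))\|x_{T_*^c}\|_2\,e^{L(T_*)/a},$$
and $m/a\le1+\epsilon$ eventually.

Finally, condition on $\hat T$. Then $y''=A''_{\hat T}x_{\hat T}+\|x_{\hat T^c}\|_2\,g$, with $g$ standard Gaussian and independent of $A''_{\hat T}$. On the last two events, the projection of $g$ onto the range of $A''_{\hat T}$ has norm at most $\sqrt K+\sqrt{2\lambda}$, and $s_{\min}(A''_{\hat T})\ge\sqrt{\epsilon m/3}-\sqrt K-\sqrt{2\lambda}$. The least-squares error on $\hat T$ is therefore $o(\|x_{\hat T^c}\|_2)$. ∎

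### C. Proof of Theorem 6

Suppose part 1 fails, so that along a subsequence some scheme attains $(1-2\epsilon)E$. Let $\Omega$ denote its randomness. We use the scheme to extract more information than Lemma 11 allows.

*Step 1: A self-similar signal.* Fix any $c$ such that $1/c$ is an integer and $\log(1/c)\ge64/\epsilon^2$. Put
$$B=\lfloor2\log(1/c)/\gamma\rfloor,\qquad r=c^{1/B},\qquad N=\lfloor(n-q)/B\rfloor .$$
Then $r^2\le e^{-\gamma}$, $B\to\infty$, and $B=O(m/\ell)$. Eventually $\log N\ge\ell$, so
$$B\log N\ge(1-o(1))\,\frac{M\log(1/c)}{1-\epsilon}. \tag{10}$$

Choose $B$ disjoint blocks of $N$ coordinates in $Q^c$. For each $j\ge1$, draw $i_j$ uniformly from the block whose number is congruent to $j$ modulo $B$. Draw $u$ uniformly from $[0,cR]^Q$. All these choices are independent of each other and of $\Omega$. Let $a_j>0$ be proportional to $r^j$, with $\sum_ja_j^2=E_0:=(1-c)^2E$.

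Write $\mathbf 1_i$ for the $i$th basis vector. For $U\subseteq\mathbb N=\{1,2,\dots\}$, put
$$z_U=\sum_{j\in U}a_j\mathbf 1_{i_j},\qquad \mathcal E(U)=\sum_{j\in U}a_j^2 .$$
We call the terms of $z_U$ *spikes*. Within a block, successive amplitudes shrink by the factor $c$. Hence
$$\mathcal E(U)\le\|z_U\|_2^2\le\mathcal E(U)/(1-c)^2. \tag{11}$$

Let $Y=A(u+z_{\mathbb N})$ and $\mathbf i=(i_1,\dots,i_B)$. Write $u=c^2R\,d+cu'$, where the digit vector $d$ is uniform on $\{0,\dots,1/c-1\}^Q$, and $u'$ has the law of $u$ and is independent of $d$. Lemma 11 applies to $v=u+z_{\mathbb N}$ and $\xi=(d,\mathbf i)$, conditionally on $\Omega$. As $H(\xi)=q\log(1/c)+B\log N$, it gives, with (10),
$$H(d\mid Y,\Omega)+H(\mathbf i\mid Y,\Omega)\ge B\log N-M\log(1/c)\ge(\epsilon-o(1))B\log N. \tag{12}$$

*Step 2: All rescaled subcollections are decoded.* Call $U$ a *state* if it contains every $j>B$. There are $2^B$ states, and each has $\mathcal E(U)\ge\mathcal E_\infty:=c^2E_0$. Define
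$$x^U=\theta_U(u+z_U),\qquad \theta_U=\sqrt{E_0/\mathcal E(U)}\in[1,1/c].$$

If $j$ is the least element of a set $W\subseteq\mathbb N$, then $\mathcal E(W)\le a_j^2/(1-r^2)$. Equivalently, $\mathcal E(W\setminus\{j\})\le r^2\mathcal E(W)$. Let $U_k$ be $U$ without its $k$ least elements. Iterating this inequality and using (11),
$$\sigma_k(\theta_Uz_U)^2\le\|\theta_Uz_{U_k}\|_2^2\le Er^{2k}\le Ee^{-\gamma k}. \tag{13}$$
Thus $x^U\in\mathcal G(E,\gamma,R)$.

Since $(1-2\epsilon)E\le(1-\epsilon)E_0$, the event
$$\|\Delta(Ax^U)-x^U\|_2^2\le(1-\epsilon)E_0\quad\text{for all states }U \tag{14}$$
has probability at least $1-2^B\delta$. This tends to one because $\log(1/\delta)\gg m/\ell$.

*Step 3: One call nearly locates a fixed share of the energy.* Assume (14), and let $U$ be a state with $\mathcal E(U)\ge64\mathcal E_\infty/\epsilon$. By (11) and (14), the restriction of $\Delta(Ax^U)$ to $Q^c$ is within $\sqrt{1-\epsilon}\,\|\theta_Uz_U\|_2$ of $\theta_Uz_U$. It is therefore nonzero, and its unit direction $\psi$ satisfies
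$$\psi^\top z_U\ge\sqrt\epsilon\,\|z_U\|_2\ge\sqrt{\epsilon\,\mathcal E(U)}. \tag{15}$$

Let $J=\lceil16/\epsilon\rceil$. In each block, list the $J$ coordinates with the largest $|\psi_i|$, breaking ties by index. Let $P$ be the set of $j\in U\cap[B]$ for which $i_j$ is listed. We bound the three contributions to $\psi^\top z_U$.

- The spikes with $j>B$ contribute at most $2\sqrt{\mathcal E_\infty}\le\frac14\sqrt{\epsilon\,\mathcal E(U)}$, by (11).
- If $j\le B$ and $i_j$ is not listed, then $\psi_{i_j}^2$ is at most $1/J$ times the squared norm of $\psi$ on block $j$. By Cauchy–Schwarz, these spikes contribute at most $\sqrt{\mathcal E(U)/J}\le\frac14\sqrt{\epsilon\,\mathcal E(U)}$.
- The spikes in $P$ lie in distinct blocks, so they contribute at most $\sqrt{\mathcal E(P)}$.

Comparing with (15), we get
$$\mathcal E(P)\ge\tfrac\epsilon4\,\mathcal E(U). \tag{16}$$

*Step 4: Peeling.* Start from $U=\mathbb N$, and replace $U$ by $U\setminus P$ as long as $\mathcal E(U)\ge64\mathcal E_\infty/\epsilon$. By (16), there are at most $n_0=\lceil8\log(1/c)/\epsilon\rceil$ rounds. At the end,
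$$|U\cap[B]|\le\frac{\mathcal E(U)}{a_B^2}\le\frac{64}\epsilon\cdot\frac{r^2}{1-r^2}\le\frac{32B}{\epsilon\log(1/c)}\le\frac{\epsilon B}2 .$$

Record each round by a word in $\{0,\dots,J\}^B$. Its $j$th symbol is the rank of $i_j$ in its list if $j\in P$, and $0$ otherwise. Given $Y$, $\Omega$, and the earlier words, we know $U$ and the locations already removed. We can therefore compute
$$Ax^U=\theta_U\Big(Y-\sum_{j\notin U}a_jA\mathbf 1_{i_j}\Big),$$
run the decoder, form the lists, and interpret the next word.

So on the event (14), $\mathbf i$ belongs to a set that is determined by $(Y,\Omega)$ and has at most $(J+1)^{n_0B}N^{\epsilon B/2}$ elements. The numbers $J$ and $n_0$ are constants, and $N\to\infty$. By Fano's inequality,
$$H(\mathbf i\mid Y,\Omega)\le(\epsilon/2+o(1))B\log N. \tag{17}$$

*Step 5: The digits.* Estimate each $d_i$ by the cell of length $c^2R$ that contains $\Delta(Y)_i$. Put $\tau=(E/(mR^2))^{1/4}$, which tends to zero. If the estimate of $d_i$ is wrong, one of two things happened:

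- The point $u_i$ is within $\tau c^2R$ of a cell boundary. This has probability at most $2\tau$.
- We have $|\Delta(Y)_i-u_i|\ge\tau c^2R$. On the event (14), this holds for at most $m\tau^2/c^4$ indices.

The expected number of wrong digits is thus $o(m)$. Fano's inequality for each digit and the concavity of binary entropy give $H(d\mid Y,\Omega)=o(m)$. By (2) and (10), this is $o(B\log N)$. Together with (17), it contradicts (12), which proves part 1.

*Part 2.* Suppose a scheme attains $E/4$. Use the same construction with $\epsilon=1/2$, $c=1/16$, $u=0$, and $\gamma=\ell/(50m)$. Perform only the round $U=\mathbb N$. We have $E/4\le E_0/2$ and $E_0\ge128\mathcal E_\infty$, so (16) holds with probability at least $1/2$.

Every $a_j^2$ is at most $(1-r^2)E_0\le2E_0\log(16)/B$, so (16) forces $|P|\ge B/45$. Counting as in Step 4,
$$I(\mathbf i;Y\mid\Omega)\ge\Big(\frac1{90}-o(1)\Big)B\log N\ge\Big(\frac{10}9-o(1)\Big)m\log16 .$$
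This contradicts Lemma 11. ∎

### D. Proof of Theorems 7 and 8

Subtracting $Aw$, we may assume $w=0$. For the upper bounds, an informed sensor measures $x_Q$ directly and applies Theorem 5 to $z=x_{Q^c}$ with the other $M$ rows. If $q=o(m)$, we may instead use a fully Gaussian matrix and add $Q$ to every $T$, keeping the code lengths.

*1) Theorem 7:* For $|T|\le K$, take $L(T)=\log(K+1)+\log\binom n{|T|}$. Then
$$L(T)\le|T|\,\ell+K\log(em/K)+\log(K+1)=|T|\,\ell+o(m).$$
Theorem 5, with a smaller $\epsilon$, gives the upper bound.

For the lower bound, let $\gamma=2(1-\epsilon/2)\ell/M$ and $E=\min_kb_ke^{\gamma k}$, so that $E\ge\mathcal D_{1-\epsilon}$. Then $\mathcal G(E,\gamma,R)\subseteq\mathcal X_b$ for every $R$. Apply Theorem 6 with $\epsilon/2$. ∎

*2) Theorem 8, upper bound:* Fix $\epsilon\in(0,1)$ and $C>0$. Put $\ell_i=(\Gamma/\rho_i^2)^{p/(2-p)}$. Then $\ell_i\ge\ell_1\to\infty$, and $\ell_i\ge\log(i/m)$ by the definition of $\Gamma$. Hence
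$$L_0:=\sum_ie^{-(1+\epsilon)\ell_i}\le\int_0^\infty\min\{e^{-\ell_1},m/s\}^{1+\epsilon}ds=(1+1/\epsilon)\,me^{-\epsilon\ell_1}=o(m).$$
The lengths $L(T)=L_0+(1+\epsilon)\sum_{i\in T}\ell_i$ satisfy $\sum_Te^{-L(T)}\le1$, because $\prod_i(1+e^{-(1+\epsilon)\ell_i})\le e^{L_0}$.

Let $t_0=CM$ and $\gamma=2(1+\epsilon)^2/M$. Allow all sets of size at most $K=\lceil t_0/\ell_1\rceil+1=o(m)$. Theorem 5 bounds the squared error by $((1+\epsilon)^2+o(1))E$, where
$$E=\min_{|T|\le K}\|z_{T^c}\|_2^2\exp\Big(\gamma\sum_{i\in T}\ell_i\Big).$$

Let $f$ be the nonincreasing step function that takes the value $z_i^2/\ell_i$ on an interval of length $\ell_i$, for each $i$. Put $F(t)=\int_t^\infty f$. Since $x\in\mathcal X_p$,
$$\int f^{p/2}=\sum_i|z_i|^p\ell_i^{1-p/2}\le\Gamma^{p/2}.$$

Assume $E>0$. The inequality $F(t)e^{\gamma t}\ge E$ holds at each breakpoint of $f$, up to and including the first one beyond $t_0$. Between breakpoints $F(t)e^{\gamma t}$ is log-concave, so the inequality holds on all of $[0,t_0]$. Apply Lemma 12 with $g(t)=E\gamma e^{-\gamma t}$ on $[0,t_0]$ and $g=0$ afterwards. This gives
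$$(E\gamma)^{p/2}\,\frac2{p\gamma}\,(1-e^{-pC})\le\Gamma^{p/2}.$$
Letting $C\to\infty$ and $\epsilon\to0$ yields the bound $(p/2)^{2/p}\,\Gamma\,(2/M)^{2/p-1}$.

*3) Theorem 8, lower bound:* The hypothesis $\rho_1^2=o(\Gamma)$ forces $\ell_*\to\infty$. Restrict attention to signals supported on $Q\cup[j_*]$. This problem has dimension $n_*=q+j_*$ and satisfies (2) and (3). Let
$$\gamma=\frac{2(1-\epsilon)\log(n_*/m)}M,\qquad E=e^{-\gamma}\rho_{j_*}^2\,(p/2)^{2/p}\gamma^{2/p-1}.$$

Suppose $\sigma_k(z)^2\le Ee^{-\gamma k}$ for all $k$. The step function formed by the sorted values $z_i^2$ has tail integrals at most $Ee^\gamma e^{-\gamma t}$. By Lemma 12,
$$\|z\|_p^p\le(Ee^\gamma\gamma)^{p/2}\frac2{p\gamma}=\rho_{j_*}^p .$$
Thus $\mathcal G(E,\gamma,R)\subseteq\mathcal X_p$ for every $R$. Apply Theorem 6, note that $\gamma\to0$, and let $\epsilon\to0$. ∎

### E. Proof of Theorem 1

Let $Q$ be the support of $w$.

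*Lower bound.* After changing signs of coordinates, $w\ge0$. Put $R=\min_{i\in Q}w_i$. The set $\mathcal X(w,\rho)$ contains every $x$ with $x_Q\in[0,R]^Q$ and $\|x_{Q^c}\|_1\le\rho$. It therefore contains the geometric class of the preceding proof, with $p=1$ and equal radii. There $E=O(\rho^2\ell/m)$, so $R^2\gg E/m$ by hypothesis, and Theorem 6 applies.

*Upper bound.* We spend slightly more than $q$ measurements on improving the prior information, and then apply Theorem 8.

Fix a small $\epsilon>0$ and put $s=\lceil\log\ell\rceil$. Draw a uniformly random map $\pi:[n]\to[sm]$, and define the bucket sums $(Hx)_b=\sum_{\pi(i)=b}x_i$. The first $q+\lceil\epsilon m\rceil$ measurements are $GHx$, with $G$ Gaussian. The other $M-\lceil\epsilon m\rceil$ rows form an independent Gaussian matrix. The law of this sensor depends on $w$ only through $q$.

Reveal $\pi(i)$ for $i\in Q$ one at a time. Each value repeats an earlier one with conditional probability at most $1/s$. The probability of at least $2m/\log s$ repetitions is thus at most $2^me^{-2m}$. Outside this event, the set $Q_1$ of elements of $Q$ that share their bucket with no other element of $Q$ satisfies $|Q\setminus Q_1|=o(m)$.

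Let $F=\pi(Q)$. We have $\|(Hx)_{F^c}\|_1\le\|x_{Q^c}\|_1\le\rho$. The decoder picks any $\hat v$ with $G\hat v=GHx$ and $\|\hat v_{F^c}\|_1\le\rho$. Put $v=\hat v-Hx$.

Projecting orthogonally to the range of $G_F$ shows that $v_{F^c}$ lies in the nullspace of a Gaussian matrix with at least $\epsilon m$ rows. By Proposition 2(c)–(e), except with probability exponentially small in $m$,
$$\|v_{F^c}\|_2=O\Big(\rho\sqrt{\tfrac{\log s}m}\Big),\qquad \|v_F\|_1\le\sqrt m\,\frac{s_{\max}(G)}{s_{\min}(G_F)}\,\|v_{F^c}\|_2=O(s\rho).$$
The constants depend on $\epsilon$.

Define $w'_i=\hat v_{\pi(i)}$ for $i\in Q_1$, and $w'_i=0$ otherwise. Eventually
$$\|(x-w')_{Q_1}\|_1\le\|v_F\|_1+\rho\le\epsilon s^2\rho .$$
Hence $x$ lies in a weighted $\ell_1$ ball centered at $w'$. Its unconstrained set is $Q\setminus Q_1$, and its radii are $(1+\epsilon)s^2\rho$ on $Q_1$ and $(1+\epsilon)\rho$ on $Q^c$.

Apply Theorem 8 to this ball, using the remaining Gaussian rows and failure probability $\delta/2$. Since $|Q_1|\le m$ and $s^4=o(\ell)$, we have $\Gamma=(1+o(1))(1+\epsilon)^2\rho^2\ell$, and the hypotheses hold. The distortion is at most
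$$(1+o(1))\,\frac{(1+\epsilon)^2\rho^2\ell}{2(M-\epsilon m)}.$$
The first stage eventually fails with probability below $\delta/2$. Let $\epsilon\to0$. ∎

### F. Proof of Proposition 9

Let $Q$ be the support of $w$, and put $k=\lceil(1+\epsilon)M/(2\ell)\rceil$. Take $x_Q=w_Q/2$, and let $z=x_{Q^c}$ equal $\rho/k$ on a set $S$ of size $k$ and zero elsewhere.

Consider first minimizing $\|\hat x_{Q^c}\|_1$ subject to $A\hat x=Ax$. The errors $\hat x-x$ of its solutions form an almost surely bounded set that does not depend on $w_Q$. If the entries of $w$ are large enough, all its solutions have $\hat x_Q$ inside the box with probability tending to one. By Section III-B, they then coincide with the solutions of (1).

Projecting out $A_Q$, we see that $\hat z=\hat x_{Q^c}$ minimizes $\|\hat z\|_1$ subject to $G\hat z=Gz$, where $G$ is Gaussian with $M$ rows. Rescale so that $\|z\|_2=1$, and put $\mu=\sqrt{M/(2\ell)}$. The estimates below hold with probability tending to one.

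Apply Proposition 2(b) to the set $V$ of vectors supported on $S^c$ with $M$ entries equal to $M^{-1/2}$ and the others zero. Splitting $S^c$ into $M$ equal groups shows that $\operatorname{gw}(V)\ge(1-o(1))\sqrt{2M\ell}$. Hence $\|G^\top u\|_\infty\ge(1-o(1))\sqrt{2\ell}$ for all unit vectors $u$. By duality, and because $\|Gz\|_2=(1+o(1))\sqrt M$,
$$\|\hat z\|_1\le(1+o(1))\mu. \tag{18}$$

Let $v=\hat z-z$ and $t=-z^\top v\le\|v\|_2$. We may assume $\|v\|_2\le1$, since otherwise the claim holds. The vector $g=G_{S^c}^\top Gz/\|Gz\|_2$ is standard Gaussian. As $k=o(M)$, we have $G_S^\top G_S=M(I+o(1))$ in operator norm. Taking the inner product of $Gv=0$ with $Gz/\|Gz\|_2$ gives
$$\sqrt M\,(t-o(1))\le g^\top v_{S^c}\le\sqrt{2\ell}\,\|v_{S^c}\|_1+\Big(\sum_i\big(|g_i|-\sqrt{2\ell}\big)_+^2\Big)^{1/2}.$$
The last sum has mean at most $ne^{-\ell}/\ell=o(M)$. So $\|\hat z_{S^c}\|_1\ge\mu(t-o(1))$.

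Also, $\|\hat z_S\|_1\ge\sqrt k\,z^\top\hat z=\sqrt k(1-t)$. With (18), we get $(\sqrt k-\mu)(1-t)\le o(\mu)$. Since $\sqrt k\ge\sqrt{1+\epsilon}\,\mu$, it follows that $\|v\|_2\ge t\ge1-o(1)$. In the original scale, the squared error is at least $(1-o(1))\rho^2/k$, which proves the claim. ∎

### G. Proof of Theorem 10

Take $w=0$. The informed scheme applies Theorem 5 to $x_\Lambda$, with the code lengths used for Theorem 7, and returns zero on $\Lambda^c$. It attains $1+\zeta e^\vartheta+o(1)$.

For a blind family, use the construction of Section V-C with $\gamma=2(1-\epsilon)\ell/m$ and $E=e^{\gamma k}$. Choose $c$ so small that also $c^2E\le\zeta$ eventually. For a state $U$, let $\Lambda_U$ be the union of the blocks that hold its $k$ largest spikes. This set depends on $U$ but not on the locations $i_j$.

By (13), $x^U$ has squared norm at most $1$ outside $\Lambda_U$. Removing the largest spike from each block of $\Lambda_U$ leaves squared norm at most $c^2E_0/(1-c)^2\le\zeta$ inside it. Thus $x^U\in\mathcal Y(\Lambda_U)$.

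Steps 2–4 remain valid if the decoder for $\Lambda_U$ is called in state $U$, because all these decoders share the matrix $A$. Eventually, therefore, $D\ge(1-2\epsilon)e^{\gamma k}$. Since $\gamma k\to(1-\epsilon)\vartheta$, letting $\epsilon\to0$ completes the proof. ∎

## VI. Conclusions

Under (2) and (3), the best tradeoff between measurements and distortion is set by signals whose sorted entries decay like $(m/n)^{k/(m-q)}$. This gives exact constants for the classes above, shows that $\ell_1$-$\ell_1$ minimization with Gaussian matrices can be 6 dB from optimal, and exhibits prior information both with and without a Wyner–Ziv rate loss.

Three questions remain open. We have not found the exact constant for a fixed failure probability, or for deterministic guarantees. We have not treated $m$ proportional to $n$. Finally, the search in (6) is exhaustive, and we do not know whether a polynomial-time decoder attains the same distortion at the same reliability.

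## References

[1] J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Compressed sensing with prior information: Strategies, geometry, and bounds," *IEEE Trans. Inf. Theory*, 2017.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[3] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

[4] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

[5] A. Garnaev and E. Gluskin, "On widths of the Euclidean ball," *Dokl. Akad. Nauk SSSR*, 1984.

[6] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, 2010.

[7] D. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, 2006.

[8] E. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Trans. Inf. Theory*, 2006.

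[9] D. Donoho, I. Johnstone, A. Maleki, and A. Montanari, "Compressed sensing over $\ell_p$-balls: Minimax mean square error," *Proc. ISIT*, 2011.

[10] K. Do Ba, P. Indyk, E. Price, and D. Woodruff, "Lower bounds for sparse recovery," *Proc. SODA*, 2010.

[11] E. Price and D. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," *Proc. FOCS*, 2011.

[12] A. Gilbert, H. Ngo, E. Porat, A. Rudra, and M. Strauss, "$\ell_2/\ell_2$-foreach sparse recovery with low risk," *Proc. ICALP*, 2013.

[13] G. Reeves and D. Donoho, "The minimax noise sensitivity in compressed sensing," *Proc. ISIT*, 2013.

[14] G. Reeves and H. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[15] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," *Proc. COLT*, 2019.

[16] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

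[17] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[18] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, 2010.

[19] M. Friedlander, H. Mansour, R. Saab, and Ö. Yılmaz, "Recovering compressively sampled signals using partial support information," *IEEE Trans. Inf. Theory*, 2012.

[20] A. Joseph and A. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

[21] D.-J. Feng and H. Hu, "Dimension theory of iterated function systems," *Comm. Pure Appl. Math.*, 2009.

[22] Y. Baraud, C. Giraud, and S. Huet, "Gaussian model selection with an unknown variance," *Ann. Statist.*, 2009.

[23] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *Proc. ICALP*, 2002.

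[24] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[25] J. A. Tropp, "Convex recovery of a structured signal from independent random linear measurements," arXiv:1405.1102, 2014.

[26] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[27] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
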